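# The Cost of Limited Signaling in Queue-aware Power Control for Dense Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an uplink with $N$ devices, finite buffers and a hard SINR threshold. We ask how much average cost is lost if the base station coordinates each slot only by broadcasting one of $L$ symbols, the past slots being public. We assume finite-state Markov fading with positive transition probabilities and an outage state, an SINR target that is feasible at full load, and noise below an explicit level. For every fixed $L$, the loss per device is $(\kappa+o(1))\sqrt{\log^{(L)}N/N}$, where $\log^{(L)}$ is the $L$-fold logarithm and $\kappa>0$ is the derivative of the value of a perturbed mean-field problem. For GOOD/BAD channels whose mean-field optimum strictly prefers one action in each state, we determine the loss up to a factor $1+o(1)$ for all $L\le N^{1/2-\delta}$. In that case it is given by a scalar Gaussian quantizer, and is asymptotic to $\sqrt{2\pi}\,\kappa/((L-\log^*N)\sqrt N)$ once $L-\log^*N\to\infty$. For single-packet buffers and i.i.d. GOOD/BAD channels, we obtain $\kappa$ in closed form.

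## I. Introduction

Machine-type communications place so many devices in one cell that addressing them individually is expensive. Mean-field control offers an alternative, in which each device reacts to its own channel and queue and to an aggregate description of the network. Larrañaga, Assaad and De Turck [1] applied this approach to the tradeoff between power and queue length under an SINR constraint. They proposed a threshold policy whose decision to transmit can be announced with one bit. The transmit power, however, depends on the exact number of active devices. The mean-field solution meets the SINR target with equality, so a slot with slightly more transmitters than expected is lost for all of them. The subject of this paper is the cost of protecting against that event with a limited broadcast.

Decentralized policies for mean-field teams have been studied in [2]–[4]. Under Lipschitz assumptions they lose $O(N^{-1/2})$ [2], [3]. The SINR threshold violates these assumptions, and we show that this rate fails for every fixed broadcast alphabet. Large-system power control algorithms such as [5] replace the interference by its limit, whereas our loss comes from its fluctuations. Kang and Yu [6] determine the feedback needed to schedule active devices without collisions, which grows linearly with their number. Iterated logarithms appear in the work of Yavas, Kostina and Effros [7], who prove an achievability bound for codes with finitely many decoding times. We space our power levels as they space their decoding times. We also use the common-information viewpoint [8], high-resolution quantization [9], and the sprinkling technique of percolation theory.

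The main difference from these works is that we prove converses with exact constants, against all broadcast policies. A symbol may change the schedule, give each device a different power margin, or silence the network. For fixed $L$ we show that the loss is governed by one extra term in the mean-field cost, even though the mean-field problem may be nonconvex. For GOOD/BAD channels with a strict optimal rule, we show that announcing a common power level is asymptotically optimal for every $L\le N^{1/2-\delta}$.

## II. System Model

We use the model of [1], with interference weights $1/N$. Time is slotted. In slot $t$, device $n$ observes $\xi_n=(h_n,A_n)$, where $h_n$ is its channel gain and $A_n$ is a Bernoulli arrival with mean $\rho\in(0,1)$. It enters the slot in the *carried state* $z_n=(h_n(t-1),y_n)$, where $y_n$ is its residual queue. Its queue length is $q_n=\min\{y_n+A_n,Q\}$. We call $(z_n,\xi_n)$ its *type*. All devices start in the same state. Arrivals are i.i.d., and the gain processes are independent of one another and of the arrivals.

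Device $n$ uses a power $p_n\in[0,p_{\max}]$. Write $R_n=h_np_n$ and $S=\sum_nR_n$. The device is *decoded*, and one packet leaves, if $q_n\ge1$ and
$$\frac{R_n}{N_0+(S-R_n)/N}\ge\theta .$$
With $\vartheta=\theta/(1+\theta/N)$, this inequality reads
$$R_n\ge\tau:=\vartheta(N_0+S/N).$$
We define
$$r(u)=\frac{\theta N_0}{1-\theta u},\qquad \pi_k=\frac{\vartheta N_0}{1-\vartheta k/N}=r(k/N)+O(1/N).$$

**Assumption 1.** The gains follow a common Markov chain on $K\ge2$ nonnegative values, one of which is $0$. All transition probabilities are at least $b>0$. The smallest and largest positive gains are $h_{\min}$ and $h_{\max}$.

**Assumption 2.** $0<\theta<1$ and $p_{\max}\ge r(1)/h_{\min}$. These are the feasibility assumptions of [1].

**Remark 1.** Let $D$ be the decoded set and $k=|D|$. Since $S\ge k\tau$, we have $\tau\ge\pi_k$. The least total power that decodes $D$ is therefore $\mathcal P(D)=\pi_k\sum_{n\in D}1/h_n$. The *waste* in a slot is
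$$W=\sum_np_n-\mathcal P(D)=\sum_{n\in D}\frac{R_n-\pi_k}{h_n}+\sum_{n\notin D}p_n\ \ge0. \tag{1}$$

## III. Control Problem Formulation

For a weight $\lambda>0$, the cost per device of a policy $\phi$ is
$$g(\phi)=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_n\mathbb E[p_n(t)+\lambda q_n(t)].$$
Let $g_N$ be its minimum over centralized policies.

**Assumption 3.** $0<\theta N_0/h_{\max}<\bar\nu:=\lambda(1-\rho)/\rho$. For $Q=1$, this says that the cheapest transmission costs less than the holding cost it saves.

Assumptions 1–3 hold throughout. Let $\mathcal F_t$ contain everything that happened before slot $t$, together with all random numbers used by the policy up to and including slot $t$. In an *$L$-symbol policy*, the base station sees $\mathcal F_t$ and all the $\xi_n(t)$, and broadcasts $J\in\{1,\dots,L\}$. Device $n$ then chooses its power as a function of $(\mathcal F_t,\xi_n(t),J)$. Thus $L=1$ means no signaling within the slot. The optimal cost is denoted by $g_{N,L}$.

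A policy is *local* if each device uses only the clock, its own observations and random numbers, and the current symbol. The optimal local cost is $g^{\rm loc}_{N,L}$.

### A. Mean-Field Approach

Let $P(z,\xi)$ be the law of $\xi$ given $z$. A *rule* $s$ serves a fraction $s(z,\xi)\in[0,1]$ of each type, with $s=0$ if $h=0$ or $q=0$. It induces a transition matrix $T_s$ on carried states. A *trajectory* is a sequence of distributions and rules with $m_{t+1}=m_tT_{s_t}$.

Given $(m,s)$, draw $z$ from $m$ and then $\xi,\xi'$ independently from $P(z,\cdot)$. With the convention $0/0=0$, set
$$u=\mathbb E\,s(z,\xi),\qquad a=\mathbb E\,\frac{s(z,\xi)}h,\qquad \sigma^2=\tfrac12\mathbb E|s(z,\xi)-s(z,\xi')|,$$
$$F_0(m,s)=a\,r(u)+\lambda\mathbb Eq,\qquad F_1(m,s)=a\,r'(u)\,\sigma .$$
Here $F_0$ is the mean-field cost. Unlike the fluid cost displayed in [1], it weights each power by the fraction of devices using it. The term $F_1$ will be the price of a margin of one standard deviation. For $0\le\varepsilon\le1$, let
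$$G(\varepsilon)=\inf_{\text{trajectories}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}(F_0+\varepsilon F_1)(m_t,s_t).$$
The function $G$ is concave and independent of $m_0$ (Appendix A). As $F_1$ is bounded, the derivative
$$\kappa=G'(0+)$$
exists and is finite.

#### 1) The order of the loss

Let $\ell_0=N$, $\ell_{i+1}=\log\ell_i$ and $\log^*N=\min\{i:\ell_i\le1\}$, with natural logarithms. Set
$$\Psi=\begin{cases}\sqrt{\ell_L},&L<\log^*N,\\ 1/(L-\log^*N+1),&L\ge\log^*N.\end{cases}$$

**Proposition 1.** There are constants $c,C>0$ such that, for large $N$ and $1\le L\le c\sqrt N$,
$$g_N+\frac{c\Psi}{\sqrt N}\le g_{N,L}\le g^{\rm loc}_{N,L}\le G(0)+\frac{C\Psi}{\sqrt N}.$$
Moreover $G(0)-C/\sqrt N\le g_N\le G(0)+C/N$, and $g_N=G(0)+O(1/N)$ if $K=2$.

See Appendices A–C for the proof. The loss is thus of order $\Psi/\sqrt N$ for $L\le\log^*N$, and over the whole range if $K=2$. In these cases, publishing the past improves it by at most a constant factor.

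#### 2) The exact loss for a fixed alphabet

**Proposition 2.** We have $\kappa>0$, and for every fixed $L\ge1$,
$$g_{N,L}-g_N=(\kappa+o(1))\sqrt{\ell_L/N}.$$

See Appendix D for the proof. One broadcast bit changes the leading term from $\kappa\sqrt{\log N/N}$ to $\kappa\sqrt{\log\log N/N}$.

#### 3) The exact loss for growing alphabets

Suppose that the gains are $0$ and $1$, and write $f(u)=u\,r(u)$. Let $s^*$ be the rule that serves exactly the devices with $(h,q)$ in some set $\mathcal S$. Let $m^*$ be its stationary distribution, and let $u^*,\sigma^*$ be the corresponding values of $u,\sigma$.

We call the network *pure* if $\mathcal S$ can be chosen so that $u^*>0$ and $s^*$ is strictly optimal for a single device paying $\nu=f'(u^*)$ per packet. Precisely, there are $\gamma$ and $v$ with
$$\gamma+v(z)=\sum_\xi P(z,\xi)\big[\lambda q+\min\{v(h,q),\ \nu+v(h,q-1)\}\big]. \tag{2}$$
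The second option is available only if $h=1$ and $q\ge1$. It must be strictly better on $\mathcal S$ and strictly worse elsewhere.

For a finite set $Z\subset\mathbb R$, let $\lceil x\rceil_Z$ be its least point that is at least $x$, or $+\infty$ if there is none. With $\zeta$ standard normal, define
$$\Gamma_{N,L}=\inf_{|Z|\le L}\mathbb E\min\{\sqrt N,\ \lceil\zeta\rceil_Z-\zeta\}. \tag{3}$$

**Proposition 3.** Let the network be pure and fix $\delta\in(0,1/2)$. Then $\kappa=u^*r'(u^*)\sigma^*$ and, uniformly in $1\le L\le N^{1/2-\delta}$,
$$g_{N,L}-g_N=(\kappa+o(1))\,\Gamma_{N,L}/\sqrt N .$$
If also $L-\log^*N\to\infty$, then $\Gamma_{N,L}\sim\sqrt{2\pi}/(L-\log^*N)$.

See Appendix E for the proof. In a pure network, as $\varepsilon\to0$ with $N\ge\varepsilon^{-3}$, the least alphabet that achieves a loss of $\varepsilon/\sqrt N$ therefore has size
$$\log^*N+(1+o(1))\sqrt{2\pi}\,\kappa/\varepsilon .$$

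We finally evaluate $\kappa$ in the case analyzed in [1].

**Proposition 4.** Let $Q=1$ and let the gains be i.i.d. Bernoulli with mean $\beta$. Put
$$\bar u=\frac{\beta\rho}{\rho+\beta(1-\rho)},\qquad u^*=\min\Big\{\bar u,\ \frac{1-\sqrt{\theta N_0/\bar\nu}}{\theta}\Big\},\qquad y^*=1-\frac{u^*}\rho .$$
Then
$$\kappa=\frac{\theta^2N_0u^*}{(1-\theta u^*)^2}\sqrt{u^*(1-\rho\beta)-\beta(1-\rho)\min\{u^*,\beta y^*\}} .$$
The network is pure if $f'(\bar u)<\bar\nu$.

See Appendix F for the proof.

## IV. Numerical Results

We evaluate Proposition 4 for the parameters of [1], namely $\theta=0.2$, $\beta=0.4$, $\lambda=1.5$ and $N_0=1$. All four networks are pure, so Proposition 3 applies. The entries are asymptotic constants computed from the formulas, not simulation results.

| $\rho$ | 0.05 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|
| $u^*$ | 0.0465 | 0.0870 | 0.1538 | 0.2069 |
| $\sigma^*$ | 0.187 | 0.254 | 0.335 | 0.384 |
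| $10^3\kappa$ | 0.35 | 0.92 | 2.19 | 3.46 |

For $N=10^6$ we have $\log^*N=3$, so the change of regime in Proposition 1 occurs at a very small alphabet.

## V. Conclusion

We have determined the leading term of the cost of a fixed broadcast alphabet under Assumptions 1–3. For pure networks we have done so for all alphabets up to size $N^{1/2-\delta}$. The exact constants rely on a public past, and for local policies we obtain only the order. The constant for growing alphabets in networks that are not pure remains open. For $K>2$ and $L-\log^*N\to\infty$, the order is also open, because the two bounds of Proposition 1 use different benchmarks.

## References

[1] M. Larrañaga, M. Assaad and K. De Turck, "Queue-aware energy efficient control for dense wireless networks," arXiv:1801.04359.

[2] J. Arabneydi and A. G. Aghdam, "A certainty equivalence result in team-optimal control of mean-field coupled Markov chains," arXiv:2012.01020.

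[3] W. U. Mondal, V. Aggarwal and S. V. Ukkusuri, "On the near-optimality of local policies in large cooperative multi-agent reinforcement learning," arXiv:2209.03491.

[4] E. Bayraktar and A. D. Kara, "Infinite horizon average cost optimality criteria for mean-field control," arXiv:2309.11744.

[5] S. Buzzi and H. V. Poor, "Power control algorithms for CDMA networks based on large system analysis," arXiv:0704.2375.

[6] J. Kang and W. Yu, "Minimum feedback for collision-free scheduling in massive random access," arXiv:2007.15497.

[7] R. C. Yavas, V. Kostina and M. Effros, "Variable-length feedback codes with several decoding times for the Gaussian channel," arXiv:2103.09373.

[8] A. Nayyar, A. Mahajan and D. Teneketzis, "Decentralized stochastic control with partial history sharing: a common information approach," *IEEE Trans. Autom. Control*, 2013.

[9] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, 1998.

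[10] M. L. Puterman, *Markov Decision Processes*, Wiley, 1994.

[11] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

## VI. Appendix

Throughout, $N$ is large and $\operatorname{avg}$ stands for $T^{-1}\sum_{t<T}$. The positive constants $c,C$ depend only on the model unless stated otherwise. We write $\Phi$ for the normal distribution function and $\bar\Phi=1-\Phi$.

### A. Approximation by the mean-field system

**Lemma 1.** Let $(M_t,s_t)$ be any sequence of distributions and rules. Put $e_t=\|M_{t+1}-M_tT_{s_t}\|_1$ and $\bar e=(1+\sum_{t<T}e_t)/T$. Every trajectory with the same rules satisfies $\operatorname{avg}\|M_t-m_t\|_1\le C\bar e$. Moreover,
$$G(\varepsilon)\le\operatorname{avg}(F_0+\varepsilon F_1)(M_t,s_t)+C\bar e+C\varepsilon\sqrt{\bar e}. \tag{4}$$

*Proof.* After $Q$ slots with zero gain and an arrival, a device is in state $(0,Q)$ under any rules. Every product of $Q$ matrices $T_s$ therefore contracts zero-sum vectors by the factor $1-(b\rho)^Q$. Summing the propagated errors proves the first claim.

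For (4), repeat the first $T$ pairs periodically, which adds one error of size at most 2 per period. Apply the first claim, and use that $F_0$ is Lipschitz and $F_1$ is $\frac12$-Hölder in $m$, uniformly in $s$. ∎

By (4), $G$ is independent of $m_0$ and is the limit of the optimal $T$-slot averages. These are concave in $\varepsilon$, so $G$ is concave.

Now take any $N$-device policy. Let $M_t$ be the empirical distribution of the carried states, and $s_t$ the decoded fraction of each type. The number of devices of type $(z,\xi)$ has conditional mean $NM_t(z)P(z,\xi)$ and variance at most $N$. Hence
$$\mathbb Ee_t\le\frac C{\sqrt N},\qquad \mathbb E\Big|\mathcal P(D)+\lambda\sum_nq_n-NF_0(M_t,s_t)\Big|\le C\sqrt N. \tag{5}$$
With (4), this gives $g_N\ge G(0)-C/\sqrt N$.

If $K=2$, take instead $m_t=\mathbb EM_t$. For each type, let $s_t$ be the expected number of decoded devices divided by the expected number of devices. This is an exact trajectory. Since $\mathcal P(D)=Nf(k/N)/h_{\max}+O(1)$ and $f(u)=ur(u)$ is convex, Jensen's inequality gives $g_N\ge G(0)-C/N$.

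### B. Proof of Proposition 1: upper bound

**Lemma 2.** For every $L\ge1$ there is a set $Z$ of at most $L$ points such that
$$\lceil x\rceil_Z-x\le C\Psi e^{x^2/4}\qquad\text{for all }x\le2\sqrt{\log N}.$$

*Proof.* If $L<\log^*N$, take the points $2\sqrt{\ell_i}$, $1\le i\le L$. Below the lowest point, the gap is at most $2\sqrt{\ell_L}+|x|$. If $2\sqrt{\ell_{i+1}}<x\le2\sqrt{\ell_i}$, it is at most $2e^{\ell_{i+1}/2}\le2e^{x^2/8}$.

Otherwise, use these points for $i<\log^*N$, so that every gap is at most $Ce^{x^2/8}$. There remain $n=1/\Psi$ points. For each integer $i$, put $\lfloor n2^{-|i|}/3\rfloor$ equally spaced points in $(i-1,i]$, ending at $i$. If this number is positive, the gap there is at most $6\cdot2^{|i|}/n$. If it is zero, then $3\cdot2^{|i|}/n>1$. In both cases the gap is at most $C\Psi2^{|x|}e^{x^2/8}$. ∎

*The policy.* Fix a trajectory starting from the initial state. Each device keeps a virtual queue fed by its own arrivals, and draws an independent uniform number $U_n$ in each slot. It *requests* if $U_n$ is less than the value of $s_t$ at its virtual type. Every request removes a virtual packet. The virtual states are thus i.i.d. with law $m_t$.

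Let $k$ be the number of requests, and let $\hat a=N^{-1}\sum1/h_n$, summed over the requesting devices. Given a set $\Omega$ of at most $L$ levels known to all devices, the base station announces $\omega=\lceil k\rceil_\Omega$. If $k>\max\Omega$, there is an *overflow* and it announces $\max\Omega$. Requesting devices use the power $r(\omega/N)/h_n$, with the argument of $r$ clipped to $[0,1]$. The others are silent.

A real queue is never shorter than its virtual queue, and without overflow all requests are decoded. The two queues coincide after $Q$ consecutive slots with zero gain and an arrival. An overflow therefore adds at most $CN$ to the total expected cost.

Take $\Omega=Nu_t+\sqrt N\,Z$, with $Z$ from Lemma 2. This policy is local. Hoeffding's inequality gives $\mathbb P(|k-Nu_t|>x\sqrt N)\le2e^{-2x^2}$. Overflow thus has probability at most $N^{-2}$, and $\mathbb E(\omega-k)_+\le C\Psi\sqrt N$. By Taylor's formula,
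$$\mathbb E[\hat a\,r(k/N)]=a_tr(u_t)+O(1/N). \tag{6}$$
It follows that $g^{\rm loc}_{N,L}\le G(0)+C\Psi/\sqrt N+C/N$ for every $L$. The last term is absorbed when $L\le\sqrt N$. Taking $L=N$ gives $g_N\le G(0)+C/N$. ∎

### C. Proof of Proposition 1: lower bound

**Step 1: reduction to one slot.** The centralized problem is a finite MDP with state $\mathbf x=(h_n,q_n)_n$ and action $D$. It is unichain, since the state with zero gains and full buffers is always accessible. Its optimality equation therefore has a solution [10, Ch. 8]:
$$Ng_N+\mathcal V(\mathbf x)=\lambda\sum_nq_n+\min_D\{\mathcal P(D)+\tilde{\mathcal V}(\mathbf z(\mathbf x,D))\}.$$
Here $\mathbf z(\mathbf x,D)$ is the vector of resulting carried states, and $\tilde{\mathcal V}(\mathbf z)$ is the expected next value of $\mathcal V$.

Let $\Delta\ge0$ be the amount by which the decoded set exceeds this minimum, and let $\mathcal L=W+\Delta$. Telescoping gives, for every policy,
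$$N(g(\phi)-g_N)=\limsup_T\operatorname{avg}\mathbb E\mathcal L. \tag{7}$$

**Step 2: a nearly silent slot is costly.** Let $\mu$ be the least decrease of $\tilde{\mathcal V}$ caused by removing one packet, and let $p_0=\vartheta N_0/h_{\max}$. Removing a packet of device $n$ decreases $\mathcal V$ by at least $\lambda+\min\{\mu,p_0\}$. To see this, use $D\setminus\{n\}$ in place of the optimal $D$. This saves at least $p_0$ if $n\in D$, and at least $\mu$ otherwise.

A difference of one packet survives the next arrival unless the larger queue was full. Hence
$$\mu\ge\iota\,(\lambda+\min\{\mu,p_0\})\qquad\text{for some }\iota\in\{1,1-\rho\}.$$
If $\mu<p_0$, this gives either $\lambda\le0$ or $\mu\ge\bar\nu>p_0$, a contradiction. Thus
$$\mu\ge(1-\rho)(\lambda+p_0)=p_0+\rho(\bar\nu-p_0).$$

Suppose that $|D|<\varepsilon_0N$ and that at least $3\varepsilon_0N$ devices have a packet and gain $h_{\max}$. Adding $\lceil\varepsilon_0N\rceil$ of them to $D$ costs at most $p_0+C\varepsilon_0$ in power per device and saves at least $\mu$ per device. By Assumption 3, we can fix $\varepsilon_0\le b\rho/4$ so small that $\Delta\ge cN$ in this situation.

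**Step 3: each symbol defines a threshold.** Condition on $\mathcal F_t$. Symbol $j$ prescribes received powers $R_n^j=R_n^j(\xi_n)$, which are bounded and independent over $n$. Let $S_j$ and $\tau_j$ be the resulting values of $S$ and $\tau$, and put $\tau_0=\vartheta N_0\le\tau_j$. Fix $\eta\in(0,\varepsilon_0/4]$. In the rest of this appendix, constants may depend on $\eta$.

Let $u^j=N^{-1}\sum_n\mathbb P(R_n^j\ge\tau_0)$. Call $j$ *active* if $u^j\ge\varepsilon_0/2$. For active $j$, define
$$\hat\tau_j=\max\Big\{x:\ \frac1N\sum_n\mathbb P(R_n^j\ge x)\ge u^j-\eta\Big\}\ \ge\tau_0,$$
$$Y_j=\frac N\vartheta(\hat\tau_j-\tau_j)=N\Big(\frac{\hat\tau_j}\vartheta-N_0\Big)-S_j. \tag{8}$$
The expected number of devices with $R_n^j\in[\tau_0,\hat\tau_j]$ is at least $\eta N$. For the interval $[\tau_0,\hat\tau_j)$ it is at most $\eta N$.

Write $h_n=B_n\tilde h_n$, where $B_n$ is Bernoulli with mean $\beta_n\in[b,1-b]$ and $\tilde h_n>0$ is independent of $B_n$. The *reserve* of $j$ is the set of devices with $B_n=0$ and $R_n^j(\tilde h_n,A_n)\ge\hat\tau_j$. Its expected size is at least $b\varepsilon_0N/4$.

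By Hoeffding's inequality, the following event $\mathcal T$ has probability at least $1-CLe^{-cN}$.

- At least $3\varepsilon_0N$ devices have a packet and gain $h_{\max}$.
- For each inactive $j$, fewer than $\varepsilon_0N$ devices have $R_n^j\ge\tau_0$.
- For each active $j$, at least $\eta N/2$ devices have $R_n^j\in[\tau_0,\hat\tau_j]$, at least $\varepsilon_0N/8$ have $R_n^j\ge\hat\tau_j$, and the reserve has size at least $b\varepsilon_0N/8$.

On $\mathcal T$, an inactive $J$ gives $\Delta\ge cN$ by Step 2. An active $J$ with $Y_J<0$ leaves $\eta N/2$ devices with $R_n\ge\tau_0$ undecoded, so $W\ge cN$. Finally, (1) gives $W\ge h_{\max}^{-1}\sum_n(R_n-\tau)_+$. Therefore, on $\mathcal T$,
$$\mathcal L\ge\begin{cases}cY_J,&J\text{ active and }Y_J\ge0,\\ cN,&\text{otherwise.}\end{cases} \tag{9}$$

**Step 4: sprinkling.** Let $L\le\sqrt N$ and $\Xi=(1+\mathbb E\mathcal L)/\sqrt N$. Take new independent uniform variables $U_n'$. For $0\le x\le\sqrt N$, replace $B_n$ by $\max\{B_n,\mathbf 1\{U'_n\le x/\sqrt N\}\}$. The resulting values $Y_j(x)$ are nonincreasing in $x$. So is
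$$\chi(x)=\sum_{j\text{ active}}\mathbb P(Y_j(x)\ge0)\in[0,L].$$
We claim that for some $C_1\ge1$, whenever $0\le x<x+w\le\sqrt N$,
$$\chi(x)-\chi(x+w)\ge1-\big(C_1\Xi e^{C_1x^2}/w\big)^{1/2}. \tag{10}$$

Let $\mathcal G$ be the event that some active $j$ has $0\le Y_j\le c_0w\sqrt N$ and a reserve of size at least $b\varepsilon_0N/8$, where $c_0$ is a small constant. By (9) and Markov's inequality, $\mathbb P(\mathcal G^c)\le C\Xi/w$.

The likelihood ratio of the configuration at $x$ to the configuration at $0$ has second moment
$$\prod_n\Big(1+\frac{(1-\beta_n)x^2}{\beta_nN}\Big)\le e^{x^2/b}.$$
By Cauchy–Schwarz, the configuration at $x$ lies outside $\mathcal G$ with probability at most $(C\Xi e^{x^2/b}/w)^{1/2}$.

Suppose that it lies in $\mathcal G$, with witness $j$. Between $x$ and $x+w$, each device of the reserve is switched on independently with probability at least $w/\sqrt N$. Each one lowers $Y_j$ by at least $\tau_0$. If $c_0$ is small enough, Chebyshev's inequality gives $Y_j(x+w)<0$ except with probability $C/(w\sqrt N)\le C\Xi/w$. The left side of (10) is the expected number of symbols that change sign, so (10) follows.

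**Step 5: counting the symbols.** Put $a_0=(8C_1)^{-1/2}$ and $\alpha_i=a_0\sqrt{\ell_i}$. For $0\le i<\log^*N$ we have $\alpha_i-\alpha_{i+1}\ge c\sqrt{\ell_i}$ and $e^{C_1\alpha_{i+1}^2}=\ell_i^{1/8}$. Sum (10) over the intervals $[\alpha_{i+1},\alpha_i]$. Since $\ell_{i+1}\le\ell_i/e$,
$$\chi(\alpha_I)\ge I-C\sqrt\Xi\,\ell_{I-1}^{-3/16},\qquad1\le I\le\log^*N. \tag{11}$$

If $L<\log^*N$, take $I=L$ and apply (10) once more on $[0,\alpha_L]$. This gives
$$L\ge\chi(0)\ge L+1-C\sqrt\Xi\,\ell_L^{-1/4},$$
so $\Xi\ge c\sqrt{\ell_L}$.

If $L\ge\log^*N$, take $I=\log^*N-1$, so that $\alpha_I>a_0$, and let $n=L-I$. Applying (10) to $2n$ equal parts of $[0,a_0]$ gives
$$L\ge I+2n-Cn\sqrt{n\Xi},$$
so $\Xi\ge c/n$.

In both cases $1+\mathbb E[\mathcal L\mid\mathcal F_t]\ge c\Psi\sqrt N$. As $\Psi\ge1/L$, the term 1 is absorbed when $L$ is at most a small multiple of $\sqrt N$. Now apply (7). ∎

### D. Proof of Proposition 2

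Put $\Lambda=\sqrt{\ell_L}$ and $\varepsilon_N=\Lambda/\sqrt N$. We show that $g_{N,L}=G(\varepsilon_N)+o(\varepsilon_N)$. Proposition 1 then gives both the formula and $\kappa>0$.

**Upper bound.** Use the policy of Appendix B. Let $\bar k$ and $V$ be the mean and variance of $k$ given $\mathcal F_t$, which includes the numbers $U_n$. Since $\mathbb E|\mathbf 1\{U<s\}-\mathbf 1\{U<s'\}|=|s-s'|$, we have $\mathbb EV=N\sigma^2(m_t,s_t)$. Take the levels
$$\omega_i=\bar k+\sqrt{V\ell_i}+\ell_i,\qquad1\le i\le L.$$
Bernstein's inequality gives $\mathbb P(k>\omega_i\mid\mathcal F_t)\le e^{-\ell_i/2}=\ell_{i-1}^{-1/2}$. Overflow thus has probability at most $N^{-1/2}$, and $\mathbb E(\omega-\omega_L)\le CL\sqrt N$.

Up to errors of mean absolute size $O(N^{-1/2})$, we therefore have $\omega/N=u_t+\Lambda\sqrt V/N$ and $\hat a=a_t$. By Taylor's formula and $\mathbb E\sqrt V\le\sqrt{\mathbb EV}$, the expected cost per device is at most $(F_0+\varepsilon_NF_1)(m_t,s_t)+O(N^{-1/2})$. Taking the infimum over trajectories proves the upper bound.

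**Lower bound.** We condition on $\mathcal F_t$ and use the notation of Appendix C.

**Lemma 3.** Fix $L$, $\eta$ and $C_2$. For large $N$, if $\mathbb E\mathcal L\le C_2\Lambda\sqrt N$, then every active symbol satisfies $\mathbb EY_j\ge(1-\eta)\Lambda\operatorname{sd}(S_j)$.

*Proof.* Since $\mathbb P(R_n^j=0)\ge b$, we have $\operatorname{Var}R_n^j\ge b\,\mathbb E(R_n^j)^2$. Hence $\operatorname{sd}(S_j)=\Theta(\sqrt N)$ for active $j$. Also $\operatorname{Var}Y_j(x)\le CN$, and the reserve gives
$$\mathbb EY_j(x)\le\mathbb EY_j-cx\sqrt N. \tag{12}$$

Let $X=\sqrt{\ell_{L-1}}\le\sqrt N$, so that $\Lambda^2=2\log X$. Suppose that symbol 1 is active and violates the claim. By (12) and Chebyshev's inequality, $\mathbb P(Y_1(a_0X)\ge0)=o(1)$.

If $L\ge2$, (11) gives $\chi(a_0X)\ge L-1-o(1)$. Every $j\ne1$ is therefore active, with $\mathbb P(Y_j(a_0X)\ge0)\ge1/2$. By Chebyshev's inequality and (12), $\mathbb EY_j\ge cX\sqrt N$. By Hoeffding's inequality, all these $Y_j$ exceed $cX\sqrt N/2$ except with probability $Le^{-c'X^2}$.

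On the other hand, for every $L\ge1$, the Berry–Esseen theorem gives
$$\mathbb P(Y_1<0)\ge\bar\Phi((1-\eta)\Lambda)-C/\sqrt N\ge2X^{-(1-\eta)}.$$
By (9), $\mathcal L\ge cX\sqrt N$ with probability at least $X^{-(1-\eta)}$. Thus $\mathbb E\mathcal L\ge cX^\eta\sqrt N$, which contradicts the hypothesis. ∎

We also need a sharp bound on the waste. Let $\hat\tau\ge\tau$, $Y=N(\hat\tau-\tau)/\vartheta$ and $D'=\{n\in D:R_n\ge\hat\tau\}$. Then
$$\tau-\pi_k=\vartheta(S-k\pi_k)/N\ge\vartheta|D'|(\hat\tau-\pi_k)/N.$$
Solving for $\hat\tau-\pi_k$ and using (1), we get
$$W\ge\frac{\vartheta Y}{1-\vartheta|D'|/N}\cdot\frac1N\sum_{n\in D'}\frac1{h_n}. \tag{13}$$

Assume the hypothesis of Lemma 3. With conditional probability $1-o(1)$, uniformly in the past, the following all hold.

- The event $\mathcal T$ occurs and $\mathcal L\le N^{3/4}$.
- Every active $j$ has $Y_j\ge(1-2\eta)\Lambda\operatorname{sd}(S_j)$.
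- For every symbol, each of the finitely many sums of bounded independent terms used below is within $N^{3/4}$ of its mean.

Then $J$ is active by (9). We fix its value and drop the index. From here on, $C$ does not depend on $\eta$ or $C_2$.

Let $I_n=\mathbf 1\{R_n\ge\hat\tau\}$. We have $|D\setminus D'|\le2\eta N$. By (1), only $O(N^{3/4})$ devices outside $D$ have $I_n=1$, and
$$\sum_n|R_n-\hat\tau I_n|\le CW+C|D\setminus D'|\le C\eta N.$$
The mean of this sum is then also at most $C\eta N$. Its terms are bounded and independent, so
$$\operatorname{sd}(S)\ge\hat\tau\operatorname{sd}\Big(\sum_nI_n\Big)-C\sqrt{\eta N}.$$

Let $s'(z,\xi)$ be the average of $I_n(\xi)$ over the devices with carried state $z$. We have $\operatorname{Var}I_n=\frac12\mathbb E|I_n(\xi)-I_n(\xi')|$, so the triangle inequality gives $\operatorname{Var}\sum_nI_n\ge N\sigma^2(M_t,s')$.

The sets $D$ and $\{n:I_n=1\}$ differ in at most $C\eta N$ devices. Concentration of the counts of each type gives
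$$\sum_{z,\xi}M_t(z)P(z,\xi)\,|s_t(z,\xi)-s'(z,\xi)|\le C\eta,$$
and therefore $\sigma^2(M_t,s')\ge\sigma^2(M_t,s_t)-C\eta$. Also $\hat\tau\ge\pi_k=r(u(M_t,s_t))+o(1)$. Inserting these estimates in (13) and using $r'=\theta r/(1-\theta u)$, we obtain
$$W\ge\Lambda\sqrt N\,\big(F_1(M_t,s_t)-C\sqrt\eta\big).$$

Now take a policy with $g(\phi)\le g_{N,L}+1/N$. By Proposition 1, (7) and Markov's inequality, the long-run average probability that the hypothesis of Lemma 3 fails is at most $C/C_2$. Since $W\ge0$ and $F_1$ is bounded, (4) and (5) give
$$g(\phi)\ge G(\varepsilon_N)-\varepsilon_N\big(C\sqrt\eta+C/C_2+o(1)\big).$$
Let $N\to\infty$, and then $\eta\to0$ and $C_2\to\infty$. ∎

### E. Proof of Proposition 3

**Step 1: stability of the scalar problem.** The normal density is bounded, so $\Gamma_{N,L}\ge c/L\ge cN^{\delta-1/2}$.

**Lemma 4.** Let $\zeta_N$ be the standardization of a sum of $N$ independent Bernoulli variables whose variance is at least $cN$, and let $H=\Theta(\sqrt N)$. Replacing $(\zeta,\sqrt N)$ by $(\zeta_N,H)$ in (3) changes the infimum by a factor $1+o(1)$. This remains true if we require $\max Z\le3\sqrt{\log N}$.

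*Proof.* First keep $\zeta$, and compare two caps $H,H'$ of order $\sqrt N$. The event $|\zeta|>2\sqrt{\log N}$ contributes $O(N^{-3/2})$, which is negligible. Let $Z$ be nearly optimal for $H$. Its cost is $O(\sqrt{\log N})$. If $Z$ has points at or above $2\sqrt{\log N}$, replace them by that value, after which the cap is irrelevant.

Otherwise its top point $x$ satisfies $H\bar\Phi(x)=O(\sqrt{\log N})$, so $x\ge\frac12\sqrt{\log N}$. Move this point to $x+1$, use the cap $H'$, and put $w=(\log N)^{1/4}$.

- On $\zeta\le x-w$, gaps grow by a factor of at most $1+1/w$.
- On $x-w<\zeta\le x+1$, the cost grows by at most $\bar\Phi(x-w)\le e^{w(x+1)}\bar\Phi(x)=o(H\bar\Phi(x))$.
- On $\zeta>x+1$, the new cost is $H'\bar\Phi(x+1)=o(H\bar\Phi(x))$.

The old cost was at least $H\bar\Phi(x)$, so the total grows by a factor of at most $1+o(1)$.

To change the variable, we use Cramér's theorem for bounded independent summands [11, Ch. VIII]. It states that
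$$\mathbb P(\pm\zeta_N>x)=\bar\Phi(x)\big(1+O((1+x^3)/\sqrt N)\big),\qquad0\le x\le N^{1/6}.$$
Under the quantile coupling, it follows that $|\zeta_N-\zeta|\le(\log N)^2/\sqrt N$ except with probability $O(N^{-2})$. Shifting $Z$ upward by this amount shows that the two infima differ by $O((\log N)^2/\sqrt N)=o(1/L)$. ∎

**Step 2: the benchmark.** Let $D^*=\{n:(h_n,q_n)\in\mathcal S\}$ and $k^*=|D^*|$. Convexity gives $\mathcal P(D)\ge Nf(u^*)+\nu(k-Nu^*)-C$. Sum (2) over devices and slots, and note that $\gamma+f(u^*)-\nu u^*=F_0(m^*,s^*)$. By strictness, every policy satisfies
$$N\big(g(\phi)-F_0(m^*,s^*)\big)\ge\limsup_T\operatorname{avg}\mathbb E\mathcal L'-C,\qquad \mathcal L'=W+c|D\triangle D^*|. \tag{14}$$
Since also $g_N\le G(0)+C/N\le F_0(m^*,s^*)+C/N$, we have $g_N=F_0(m^*,s^*)+O(1/N)$. Write $\kappa^*=u^*r'(u^*)\sigma^*$. It is positive because $(\sigma^*)^2\ge bu^*$.

**Step 3: upper bound.** Use the policy of Appendix B with the rule $s^*$ and $\Omega=\bar k+\sqrt V\,Z$. Here $\bar k,V$ are as in Appendix D, and $Z$ comes from Lemma 4 with $H=C\sqrt N$. For large $t$, Hoeffding's inequality shows that $k/N$, $\bar k/N$ and $V/N$ are within $N^{-1/4}$ of $u^*$, $u^*$ and $(\sigma^*)^2$, except with probability $O(N^{-2})$.

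Without overflow we then have $\omega-k=o(N)$, and the power exceeds $Nf(k/N)$ by at most $(u^*r'(u^*)+o(1))(\omega-k)$. An overflow costs at most $CN$. By (6) and Lemma 4, $g_{N,L}-g_N\le(\kappa^*+o(1))\Gamma_{N,L}/\sqrt N$.

**Step 4: lower bound.** Take a policy with $g(\phi)\le g_{N,L}+1/N$, and a small $\eta>0$. By (14), the long-run average of $\mathbb E|D\triangle D^*|$ is $o(N)$. Lemma 1, applied with the constant rule $s^*$, shows that $\|M_t-m^*\|_1\le\eta$ with long-run average probability $1-o(1)$. Condition on such a past. Then $k^*$ has mean $N(u^*+O(\eta))$ and variance $N((\sigma^*)^2+O(\eta))$.

For each symbol $j$, let $\hat\tau_j$ now be the largest $x$ with
$$\sum_n\mathbb P(n\in D^*,\ R_n^j<x)\le\eta\,\mathbb Ek^*,$$
and define $Y_j$ by (8). With $C_\eta$ a large constant depending on $\eta$, put
$$d_n^j=R_n^j-\hat\tau_j\mathbf 1\{n\in D^*\},\qquad \bar d_j=\sum_n\mathbb E|d_n^j|,\qquad w_j=\eta\bar d_j+C_\eta\log N.$$
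By the inequalities of Hoeffding and Bernstein, the following hold for all $j$ with probability at least $1-1/N$.

- $|k^*-\mathbb Ek^*|\le\eta N$.
- At least $\eta\mathbb Ek^*/2$ devices of $D^*$ have $R_n^j\le\hat\tau_j$, and at most $2\eta N$ have $R_n^j<\hat\tau_j$.
- $\sum_n|d_n^j|\ge\bar d_j/2-C\log N$ and $|\sum_n(d_n^j-\mathbb Ed_n^j)|\le w_j$.

Let $\Omega$ be the set of levels
$$\omega_j=\frac{N(\hat\tau_j/\vartheta-N_0)-\sum_n\mathbb Ed_n^j+w_j}{\hat\tau_j},\qquad\hat\tau_j>0.$$
These depend only on the past. On the event above,
$$Y_j\le\hat\tau_j(\omega_j-k^*)\le Y_j+2w_j. \tag{15}$$

Suppose also that $\mathcal L'\le c_\eta N$, where $c_\eta\le\eta$ is small enough. Some device with $R_n^J\le\hat\tau_J$ is then decoded, so $\hat\tau_J\ge\tau>0$. Hence $Y_J\ge0$, and (15) gives $\omega_J\ge k^*$.

Both $k$ and $|D'|$ equal $N(u^*+O(\eta))$. By (1), $0\le\hat\tau_J-\pi_k\le CW/N$. It follows that $\hat\tau_J=r(u^*)+O(\eta)$ and $\sum_n|d_n^J|\le C\mathcal L'$. Thus $w_J\le C\eta\mathcal L'+C'_\eta\log N$. Combining (13) and (15),
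$$(1+C\eta)\mathcal L'\ge\big(u^*r'(u^*)-C\eta\big)\min\{c'_\eta N,\ \lceil k^*\rceil_\Omega-k^*\}-C''_\eta\log N.$$
For small $c'_\eta$ this also holds when $\mathcal L'>c_\eta N$.

Take expectations and apply Lemma 4. Since $\sqrt N\,\Gamma_{N,L}\ge cN^\delta$, the logarithmic term is negligible, and
$$\mathbb E[\mathcal L'\mid\mathcal F_t]\ge(\kappa^*-C\eta-o(1))\sqrt N\,\Gamma_{N,L}.$$
With (14) and $\eta\to0$, this proves the formula with $\kappa^*$ in place of $\kappa$. Minimizing over a single point in (3) gives $\Gamma_{N,1}\sim\sqrt{\log N}$. Proposition 2 for $L=1$ then gives $\kappa^*=\kappa$.

**Step 5: large alphabets.** Let $n=L-\log^*N\to\infty$, and note that $(\int\sqrt{\Phi'})^2=2\sqrt{2\pi}$. Fix $x_0$ large and $\eta$ small.

For the upper bound, take the set of Lemma 2 with $\log^*N+\lfloor\eta n\rfloor$ points. Outside $[-x_0,x_0]$ it costs at most
$$\frac C{\eta n}\,\mathbb E\big[e^{\zeta^2/4};|\zeta|>x_0\big]+O(N^{-3/2}).$$
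Place the other points in $[-x_0,x_0]$ with density proportional to $\sqrt{\Phi'}$. A Riemann sum bounds the cost on that interval by $(\sqrt{2\pi}+o(1))/((1-\eta)n)$. Let $x_0\to\infty$ and then $\eta\to0$.

For the lower bound, let $Z$ have cost at most 1. It meets $(\frac12\sqrt{\ell_{i+1}},\frac12\sqrt{\ell_i})$ whenever $i\ge0$ and $\ell_{i+1}$ exceeds a constant. Otherwise the first unit of this interval would contribute at least $c\,\ell_i^{1/2}\ell_i^{-1/4}>1$. Hence at most $n+O(1)$ points lie in $[-x_0,x_0]$, with the constant depending on $x_0$.

Split $[-x_0,x_0]$ into a fixed number of intervals. An interval $I$ containing $n_I$ points contributes at least $|I|^2\min_I\Phi'/(2(n_I+1))$. By Cauchy–Schwarz, the total is at least
$$\frac{\big(\sum_I|I|\sqrt{\min_I\Phi'}\big)^2}{2(n+O(1))}.$$
Refining the partition and letting $x_0\to\infty$ gives $(\sqrt{2\pi}-o(1))/n$. ∎

### F. Proof of Proposition 4

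Let $y_t$ be the fraction of devices carrying a packet into slot $t$. Then $\mathbb Eq=\rho+(1-\rho)y_t$ and
$$y_{t+1}=\rho+(1-\rho)y_t-u_t,\qquad u_t\le\beta\,\mathbb Eq. \tag{16}$$
Averaging gives $\operatorname{avg}u_t\le\bar u+O(1/T)$ and
$$\operatorname{avg}F_0=\lambda+\operatorname{avg}\big(f(u_t)-\bar\nu u_t\big)+O(1/T).$$
The function $f(u)-\bar\nu u$ is strongly convex, and its minimizer on $[0,\bar u]$ is $u^*$. With $g^*=\lambda+f(u^*)-\bar\nu u^*$, it follows that
$$\operatorname{avg}F_0\ge g^*+c\operatorname{avg}(u_t-u^*)^2-O(1/T). \tag{17}$$

Write $u=u^0+u^1$, where $u^1\le\beta y$ is the service given to devices that carry a packet. Such a device cannot be served with probability $1-\beta$. For any other device this probability is $1-\rho\beta$. Hence
$$\sigma^2\ge(1-\beta)u^1+(1-\rho\beta)u^0\ge u(1-\rho\beta)-\beta(1-\rho)\min\{u,\beta y\}. \tag{18}$$
Equality holds if $u^1=\min\{u,\beta y\}$ and, for each $z$, the rule is constant over the types that can be served. This choice is feasible and stationary at $(u^*,y^*)$, because $u^*\le\bar u$. Thus $G(0)=g^*$ and $G(\varepsilon)\le g^*+\varepsilon\hat\kappa$, where $\hat\kappa$ is the expression in the statement.

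Conversely, consider a trajectory whose perturbed cost is at most $g^*+C\varepsilon$. By (17), the long-run average of $|u_t-u^*|$ is $O(\sqrt\varepsilon)$. By (16), so is that of $|y_t-y^*|$. By (18) and continuity, the long-run average of $F_1$ is at least $\hat\kappa-o(1)$ as $\varepsilon\to0$. Hence $\kappa=\hat\kappa$.

Finally, let $\nu=f'(\bar u)<\bar\nu$, and let $w$ solve $w=(1-\rho)(\lambda+\beta\nu+(1-\beta)w)$. Then $w>\nu$. So $v(h,y)=wy$ and $\gamma=\rho w/(1-\rho)$ solve (2), with service strictly better on $\mathcal S=\{(1,1)\}$. The stationary service rate of this rule is $\bar u$, and the network is pure. ∎
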